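# Exact Conditions for the Asymptotic Equivalence of Inverse Regression and Gaussian White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data in statistical inverse problems typically consist of measurements with non-Gaussian errors at irregular design points, whereas exact results on estimation and inference are typically derived in Gaussian white noise. This article determines when the two models are asymptotically equivalent, in Le Cam's sense, on a ball of a Hilbert space $H$ such as a reproducing kernel Hilbert space (RKHS).

The answer depends on the operator $A:H\to\mathcal C_b(\mathcal Z)$ only through its approximation numbers $a_N(A)$. For smooth error densities with finite variance, equivalence holds for every design distribution if and only if $a_N(A)(\log N)^\nu\to0$. The exponent is $\nu=1/2$ if a third-order coefficient of the error density is nonzero, as for Gumbel errors. It is $\nu=1/4$ if this coefficient vanishes and the next one does not, as for logistic and Student errors. It is $\nu=0$ for normal errors.

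The main tool is a Hamiltonian flow which turns non-Gaussian regression data into Gaussian data for an arbitrary design.

## 1 Introduction

In inverse regression, a function $f$ has to be recovered from $n$ independent copies of a pair $(Z,Y)$ with

$$Y=(Af)(Z)+s(Z)\,\varepsilon .\tag{1}$$

Here $A$ is a linear operator, $s$ is a scale function, and the error $\varepsilon$ is independent of the design point $Z\sim P_{\mathcal Z}$. Much of the theory of statistical inverse problems concerns a different model, the white noise model

$$U_j=\sigma_j\langle f,v_j\rangle+(nJ)^{-1/2}\xi_j,\qquad j=1,2,\dots,\tag{2}$$

with a singular system $(\sigma_j,v_j)$, a constant $J>0$, and independent standard normal variables $\xi_j$. In (2), Tikhonov estimators are exactly Gaussian, and there is a detailed theory of minimax risks, adaptation and confidence intervals; see Cavalier (2011) and Donoho (1994).

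Hable (2013) studied Tikhonov estimators for (1) in a very general setting. The function $f$ lies in an RKHS $H$, the design space is any Polish space, the design distribution is arbitrary, and the errors need not be normal. He proved consistency and rates of convergence, and he left statistical inference as an open problem. He also observed that, under his assumptions, $A$ is compact as an operator from $H$ to the space $\mathcal C_b(\mathcal Z)$ of bounded continuous functions. Minimax rates for such models were later obtained by Blanchard and Mücke (2018). Rates alone, however, do not allow confidence sets or exact constants to be carried over from (2) to (1). This is what asymptotic equivalence provides.

For direct regression with normal errors, asymptotic equivalence was proved by Brown and Low (1996). Random designs on an interval were treated by Brown et al. (2002), and multivariate equidistant and uniform designs by Carter (2006) and Reiß (2008). More recent work covers spheres (Kroll, 2025) and additive models (Jirak et al., 2026). Meister (2011) showed that functional linear regression with normal errors is equivalent to a white noise inverse problem.

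For non-Gaussian errors, the closest result is that of Grama and Nussbaum (2002). It concerns equidistant points in $[0,1]$ and Hölder smoothness greater than $1/2$. The proof divides the interval into blocks and applies a Hungarian construction to each of them. No such geometry is available in Hable's setting.

The goal of the present article is to find the exact condition in that setting. It is

$$\lim_{N\to\infty}a_N(A)\,(\log N)^{\nu}=0,\tag{3}$$

where $a_N(A)$ is the distance in operator norm from $A:H\to\mathcal C_b(\mathcal Z)$ to the operators of rank at most $N$, and $\nu\in\{0,\tfrac14,\tfrac12\}$ depends on the error density. For normal errors, (3) is exactly the compactness observed by Hable. For the other error laws a logarithmic amount of compactness is needed, and skewed errors need more than symmetric ones. Under the assumptions of Hable's consistency theorem, (3) always holds. We are not aware of a published necessary and sufficient condition on the operator for non-Gaussian errors.

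Section 2 describes the setting. Section 3 contains the characterization (Theorem 3.1), results for fixed designs (Theorem 3.2), and consequences for inference. Section 4 gives examples and Section 5 concludes. The proofs are in the appendix, which begins with the auxiliary results. The central one is Theorem 6.3.

## 2 Inverse Regression and White Noise

The following two assumptions are in force throughout.

**Assumption 2.1.** *$\mathcal Z$ is a Polish space, $H$ is a separable real Hilbert space, and $A:H\to\mathcal C_b(\mathcal Z)$ is continuous and linear. The scale function $s$ is measurable, bounded, and bounded away from zero. The parameter set is $B=\{f\in H:\|f\|\le r\}$ for some $r\in(0,\infty)$.*

Let $\varphi_z\in H$ be defined by $(Af)(z)=\langle f,\varphi_z\rangle$. The approximation numbers of $A$ are

$$a_N(A)=\inf_{\operatorname{rank}F\le N}\|A-F\|=\inf_{\dim V\le N}\ \sup_{z\in\mathcal Z}\operatorname{dist}(\varphi_z,V).\tag{4}$$

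For the second equality, take $V=(\ker F)^\perp$ in one direction. In the other, let $F$ be the projection onto $V$ followed by $A$. The operator $A$ is compact if and only if $\{\varphi_z\}$ is totally bounded, that is, if and only if $a_N(A)\to0$.

**Assumption 2.2.** *The error $\varepsilon$ has mean zero, finite variance, and a positive, three times continuously differentiable density $h$. For some $u_0>0$, the score $\psi=-h'/h$ satisfies*

$$J:=\mathbb E\,\psi(\varepsilon)^2<\infty,\qquad \mathbb E\,\psi'(\varepsilon)^2<\infty,\qquad \sup_{|u|\le u_0}\mathbb E\,\psi''(\varepsilon+u)^2<\infty .$$

Put $\beta_3=\mathbb E\,\psi''(\varepsilon)$ and $\beta_4=\mathbb E\,\psi(\varepsilon)\psi''(\varepsilon)$. These are the third- and fourth-order coefficients of the Kullback–Leibler divergence between shifts of $h$; see Lemma 6.1. Define

$$\nu=\begin{cases}1/2&\text{if }\beta_3\ne0,\\ 1/4&\text{if }\beta_3=0\text{ and }h\text{ is not normal},\\ 0&\text{if }h\text{ is normal}.\end{cases}$$

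We compare four experiments with parameter $f\in B$. In all of them $A$, $s$, $h$ and $P_{\mathcal Z}$ are regarded as given.

- $\mathcal E_n$ consists of $n$ independent observations from (1).
- $\mathcal W_n$ is model (2), where $J$ is the Fisher information above and $(\sigma_j,v_j)$ belongs to the Hilbert–Schmidt operator $A_0:H\to L_2(P_{\mathcal Z})$, $A_0f=Af/s$.
- $\mathcal E(\mathbf z)$ is model (1) with the fixed design $\mathbf z=(z_1,\dots,z_n)$.
- $\mathcal N(\mathbf z)$ is the same fixed design model with $N(0,1/J)$ errors.

Write $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$. The deficiency of $(P_f)$ with respect to $(Q_f)$ is $\inf_K\sup_f\mathrm{TV}(KP_f,Q_f)$, where $K$ ranges over Markov kernels. Le Cam's distance $\Delta$ is the larger of the two deficiencies.

All our experiments are dominated and have Polish sample spaces. For such experiments, Le Cam's randomization criterion states that $\Delta$ is the supremum of the absolute differences of Bayes risks, taken over finitely supported priors, finite action sets, and losses with values in $[0,1]$; see Le Cam (1986, Ch. 2).

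## 3 Asymptotic Equivalence and Inference

The main result requires neither injectivity of $A$ nor any assumption on its singular system.

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold.*

*(a) If (3) holds, then $\Delta(\mathcal E_n,\mathcal W_n)\to0$ for every design distribution $P_{\mathcal Z}$.*

*(b) Suppose that $h$ is normal or that $(\beta_3,\beta_4)\ne(0,0)$. If (3) fails, then $\limsup_n\Delta(\mathcal E_n,\mathcal W_n)>0$ for some design distribution $P_{\mathcal Z}$ which does not depend on $n$.*

The exponents can be understood as follows. The ball contains $N$ signals of height $\vartheta\approx a_N(A)$, each of which is visible at only one of $N$ suitable points. The right point becomes identifiable when the Kullback–Leibler information collected there reaches $\log N$. This transition has relative width $(\log N)^{-1/2}$. Non-normality changes the information by a relative amount of order $\vartheta$ if $\beta_3\neq0$, and of order $\vartheta^2$ if $\beta_3=0\neq\beta_4$. Condition (3) says that this change is smaller than the width of the transition. Part (a) shows that there is no other obstruction.

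The error distribution is changed conditionally on the design, so this step needs no knowledge of $P_{\mathcal Z}$. It also gives a finite-sample bound in which the geometry of the design plays no role.

**Theorem 3.2.** *Let Assumptions 2.1 and 2.2 hold.*

*(a) There is a constant $C$, depending only on $h$, with the following property. If $\kappa\in(0,1]$ and $\sqrt J\,|(Af)(z_i)|\le\kappa\, s(z_i)$ for all $f\in B$ and $i\le n$, then*

$$\Delta\big(\mathcal E(\mathbf z),\mathcal N(\mathbf z)\big)\le C\kappa\,\big(\log(en/\kappa)\big)^{\nu}.$$

*(b) Let (3) hold. Let $\mathbf z_n=(z_{n1},\dots,z_{nn})$ be designs such that, for every $\delta>0$,*

$$n^{-2/3}\min_{i\le n}\#\{j\le n:\|\varphi_{z_{nj}}-\varphi_{z_{ni}}\|\le\delta\}\to\infty .\tag{5}$$

*Then $\Delta(\mathcal E(\mathbf z_n),\mathcal N(\mathbf z_n))\to0$.*

*Statistical inference.* Under (3), the regression data can be randomized into a sequence $(\tilde U_j)$ whose law differs from that of $(U_j)$ by $o(1)$ in total variation, uniformly on $B$. Every test or confidence set for (2) therefore has a counterpart for (1). Their error probabilities and the distributions of their sizes agree up to $o(1)$. Conversely, all lower bounds for uniformly bounded losses carry over from (2) to (1).

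For example, let $H$ be an RKHS with kernel $k$, and consider the Tikhonov estimator

$$\hat f_\lambda=\sum_j\frac{\sigma_j}{\sigma_j^2+\lambda}\,U_jv_j .$$

The error $\hat f_\lambda(x)-f(x)$ is normal. Its variance and its largest absolute bias over $B$ are

$$\tau^2=\frac1{nJ}\sum_j\frac{\sigma_j^2v_j(x)^2}{(\sigma_j^2+\lambda)^2},\qquad b=r\lambda\,\big\|(A_0^*A_0+\lambda)^{-1}k(x,\cdot)\big\| .$$

If $\tau>0$, choose $c$ with $\mathbb P(|b+\tau\xi_1|\le c)=1-\alpha$. When computed from $(\tilde U_j)$, the interval $\hat f_\lambda(x)\pm c$ has minimal coverage $1-\alpha+o(1)$ over $B$, uniformly in $x$ and $\lambda$. This holds however ill-posed the problem is. The variance involves $1/J$, which is smaller than $\operatorname{Var}\varepsilon$ unless the errors are normal.

## 4 Examples

*Error distributions.* For centered Gumbel errors $\psi''<0$, so $\nu=1/2$. Symmetric errors have $\beta_3=0$.

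For logistic errors, $\psi(y)=\tanh(y/2)$ and $\psi\psi''<0$ away from zero, so $\beta_4<0$. For Student errors with $m>2$ degrees of freedom, $\psi(y)=(m+1)\int_0^\infty e^{-\sqrt m\,t}\sin(ty)\,dt$. Integration by parts gives

$$\beta_4=\mathbb E\,\psi'''(\varepsilon)=-(m+1)\int_0^\infty t^3e^{-\sqrt m\,t}\,\mathbb E\cos(t\varepsilon)\,dt<0,$$

because a scale mixture of centered normal laws has a positive characteristic function. In both cases the exact exponent is $\nu=1/4$.

*Hölder continuous kernels.* Let $H$ be the RKHS of a kernel $k$ on a compact set $\mathcal X\subset\mathbb R^d$, and let $A:\mathcal C_b(\mathcal X)\to\mathcal C_b(\mathcal Z)$ be continuous. If $k$ is Hölder continuous with some exponent $\alpha>0$, then $\|k(x,\cdot)-k(x',\cdot)\|^2\le C|x-x'|^\alpha$. Projecting onto the kernel functions at the points of a net gives

$$a_N(A)\le CN^{-\alpha/(2d)} .$$

Hence equivalence holds for every design distribution and every error law in Assumption 2.2. This covers all kernels and operators in the consistency theorem of Hable (2013), including the backward heat equation with a Wendland kernel. With $A=\mathrm{id}$, it covers non-Gaussian regression on Sobolev balls over $[0,1]^d$ of any smoothness above $d/2$, even for singular design distributions.

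*The critical smoothness.* Let $A=\mathrm{id}$ on the $d$-dimensional torus. For $\mu>0$, define $H$ through the Fourier coefficients by

$$\|f\|^2=\sum_{m\in\mathbb Z^d}|f_m|^2/\lambda_m,\qquad \lambda_m=(1+|m|)^{-d}\big(\log(e+|m|)\big)^{-1-2\mu}.$$

Then $a_N(A)\asymp(\log N)^{-\mu}$. The upper bound follows by truncating the Fourier series. For the lower bound, average $\operatorname{dist}(\varphi_z,V)^2$ over $z$. The result is at least the sum of all but the $N$ largest $\lambda_m$.

Thus equivalence for all designs holds for every $\mu>0$ with normal errors, exactly for $\mu>1/4$ with logistic errors, and exactly for $\mu>1/2$ with Gumbel errors.

## 5 Conclusions

Whether inverse regression on a Hilbert ball reduces to white noise for all designs is decided by the approximation numbers of the operator in the supremum norm. Only logarithmic decay is required. The inference theory of the white noise model is therefore available for the kernels and operators of Hable's setting.

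The results have limits. The randomizations use $h$ and $s$, and the passage to (2) also uses $P_{\mathcal Z}$. They are not meant as practical algorithms, and adaptation to these quantities is not treated. Non-smooth densities, such as the Laplace density, are excluded. Finally, for non-normal densities with $\beta_3=\beta_4=0$, condition (3) with $\nu=1/4$ is proved to be sufficient, but its necessity is not claimed.

## 6 Appendix

### 6.1 Additional Results

Replace $Y$ by $\sqrt J\,Y/s(Z)$, $\varepsilon$ by $\sqrt J\varepsilon$, and $f$ by $f/r$. The model becomes

$$Y=\langle f,x_Z\rangle+\varepsilon,\qquad \|f\|\le1,\qquad x_z=r\sqrt J\,\varphi_z/s(z),$$

and the new error has Fisher information $1$. The coefficients $\beta_3,\beta_4$ change by positive factors. We use this normalization from now on. By (4), the widths

$$d_N=\inf_{\dim V\le N}\sup_z\operatorname{dist}(x_z,V)$$

agree with $a_N(A)$ up to constant factors.

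The Euclidean norm is denoted by $|\cdot|$. Products of vectors in $\mathbb R^n$, and functions applied to them, are understood coordinatewise. Constants $C$ may change from line to line, but they never depend on $n$ or on the design points.

**Lemma 6.1.** *(a) We have $h(y)\to0$ as $|y|\to\infty$, $\mathbb E\psi(\varepsilon)=0$ and $\mathbb E\psi'(\varepsilon)=1$. If $P_\theta$ is the law of $\theta+(\varepsilon_1,\dots,\varepsilon_n)$, then $\mathrm{TV}(P_\theta,P_{\theta'})\le|\theta-\theta'|/2$. The same bound holds for Gaussian shifts.*

*(b) Put $\zeta(u)=\psi(\varepsilon+u)-\psi(\varepsilon)-u\psi'(\varepsilon+u)$. For $|u|\le u_0$,*

$$\mathbb E\psi'(\varepsilon+u)^2\le C,\qquad |\mathbb E\psi'(\varepsilon+u)-1-\beta_3u|\le Cu^2,$$

$$\mathbb E\zeta(u)^2\le Cu^4,\qquad|\mathbb E\zeta(u)|\le C(|\beta_3|u^2+|u|^3).$$

*(c) As $u\to0$,*

$$K(u):=\mathbb E\log\frac{h(\varepsilon)}{h(\varepsilon+u)}=\frac{u^2}2+\frac{\beta_3u^3}6+\frac{\beta_4u^4}{24}+o(u^4).$$

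The next lemma is the usual localization by sample splitting; compare Nussbaum (1996).

**Lemma 6.2.** *Let $\mathcal F_0,\mathcal F_1,\mathcal F_2$ be regression or white noise experiments. Suppose that $\mathcal F_1$ and $\mathcal F_2$ have distance at most $\delta$ on a parameter set $\Theta\subset H$. Suppose also that an estimator $\hat f$ in $\mathcal F_0$ satisfies $\mathbb P_f(f-\hat f\notin\Theta)\le\alpha$ for all $f\in B$. Then $\Delta(\mathcal F_0\otimes\mathcal F_1,\mathcal F_0\otimes\mathcal F_2)\le\alpha+\delta$ on $B$.*

The main step compares $P_\theta$ with a Gaussian shift on part of an arbitrary ellipsoid. The spectral decomposition of the ellipsoid takes the place of a multiresolution analysis of the design space.

**Theorem 6.3.** *Let $G$ be a positive semi-definite $n\times n$ matrix, and put $\kappa_i=G_{ii}^{1/2}$. For $j\in\mathbb Z$, let $\Pi_j$ be the spectral projection of $G$ for $[4^j,4^{j+1})$, and write $v^j=\Pi_jv$. Given $\rho_1,\dots,\rho_n\ge0$, put*

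$$\Theta=\big\{\theta=G^{1/2}v:\ |v|\le1,\ \ |\theta^j_i|\le2^{-j}\rho_i\ \text{ for all }i,j\big\},$$

$$\eta=\max_i\big(\kappa_i+\sqrt{\kappa_i\rho_i}+|\beta_3|\rho_i\big).$$

*Then the experiments $(P_\theta)_{\theta\in\Theta}$ and $(N(\theta,I))_{\theta\in\Theta}$ have distance at most $C\eta$, where $C$ depends only on $h$.*

A suitable preliminary estimator makes this bound global.

**Proposition 6.4.** *Let $x_i=x_{z_i}$ satisfy $\|x_i\|\le\bar\kappa$. For weights $\pi_i\in[0,1]$, put*

$$\Sigma=I+\sum_i\pi_i\,x_i\otimes x_i,\qquad\kappa_i=\langle x_i,\Sigma^{-1}x_i\rangle^{1/2}.$$

*Then, for all $R\ge1$ and $\ell_1,\dots,\ell_n\ge1$,*

$$\Delta\big(\mathcal E(\mathbf z),\mathcal N(\mathbf z)\big)\le C\Big(R\max_i\kappa_i\ell_i^{\,\nu}+R^{-4}\sum_i\pi_i^2+\sum_ie^{-\ell_i}\Big),$$

*where $C$ depends only on $h$ and $\bar\kappa$.*

The following proposition removes the randomness of the design. Its proof uses a triangular factorization, an idea due to Reiß (2008).

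**Proposition 6.5.** *If $A$ is compact and the errors are normal, then $\Delta(\mathcal E_n,\mathcal W_n)\to0$ for every $P_{\mathcal Z}$.*

The counterexamples rest on the classical maximal volume argument behind Auerbach's lemma.

**Lemma 6.6.** *Let $V\subset H$ be a subspace of dimension $m<\infty$, and suppose that $d_{m+N}>2\vartheta>0$. Then there are $z_1,\dots,z_N\in\mathcal Z$ and $f_1,\dots,f_N\in B\cap V^\perp$ such that $\langle f_l,x_{z_i}\rangle=\vartheta\,\mathbf 1\{l=i\}$.*

### 6.2 Proofs

**Proof of Lemma 6.1.** The functions $h$ and $\psi h$ are integrable, and so are their derivatives $-\psi h$ and $(\psi'-\psi^2)h$. Hence both functions vanish at infinity and both derivatives integrate to zero.

Let $g=\sqrt h$ and $g_u=g(\cdot-u)$. Since $g'=-\psi g/2$ has $L_2$-norm $1/2$, we have $\|g_u-g\|_2\le|u|/2$, and $(g_u-g)/u\to\psi g/2$ in $L_2$. The squared Hellinger distance is subadditive over products, and the Hellinger distance dominates $\mathrm{TV}$. This proves (a).

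Next,

$$\frac{\mathbb E\psi''(\varepsilon+u)-\beta_3}{u}=\int\psi''\,(g_u+g)\,\frac{g_u-g}{u}.$$

The factor $\psi''(g_u+g)$ is bounded in $L_2$ and converges pointwise, hence weakly, to $2\psi''g$. So the quotient is bounded for $|u|\le u_0$ and tends to $\beta_4$. Parts (b) and (c) now follow from the identities

$$\psi'(\varepsilon+u)=\psi'(\varepsilon)+\int_0^u\psi''(\varepsilon+v)\,dv,\qquad\zeta(u)=-\int_0^uv\,\psi''(\varepsilon+v)\,dv,$$

and $K(u)=\int_0^u(u-v)\,\mathbb E\psi'(\varepsilon+v)\,dv$. $\square$

**Proof of Lemma 6.2.** Subtract the signal of $\hat f$ from the data of $\mathcal F_1$, apply an almost optimal kernel for $\Theta$, and add the signal of $\hat f$ to the output. Conditionally on the data of $\mathcal F_0$, the error in total variation is at most $\delta$, up to an arbitrarily small amount, whenever $f-\hat f\in\Theta$. The other direction is symmetric. $\square$

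**Proof of Theorem 6.3.** We may assume $0<\eta\le\min(1,u_0)$. In this proof, the superscripts $j,k,l$ on vectors always denote spectral components.

*Step 1: Pointwise estimates.* Fix $\theta\in\Theta$ and put $S_i^2=\sum_j4^{-j}(\theta_i^j)^2$. The definitions give

$$\sum_iS_i^2\le4,\qquad|\theta_i|\le\kappa_i,\qquad\sum_j4^j(\Pi_j)_{ii}\le\kappa_i^2 .\tag{6}$$

Summing geometric series, and using Young's convolution inequality for the last bound, we get

$$\sum_{k\le j}|\theta_i^k|\le2^{j+1}S_i,\qquad\sum_{k\ge j}|\theta_i^k|\le2^{1-j}\rho_i,\qquad\sum_j4^{-j}\Big(\sum_{k\le j}|\theta_i^k|\Big)^2\le4S_i^2 .\tag{7}$$

Add the first two bounds and optimize over $j$, as in Hedberg (1972). This yields $|\theta_i|^2\le C\rho_iS_i$. Therefore

$$\sum_i\kappa_i^2|\theta_i|^4\le C\eta^4,\qquad\beta_3^2\sum_i|\theta_i|^4\le C\eta^2 .\tag{8}$$

Choose $j_0$ with $\eta\le2^{j_0}<2\eta$. Let $\Pi=\sum_{j\ge j_0}\Pi_j$, with range $V$. Then $\Pi\theta\in\Theta$ and $|\theta-\Pi\theta|\le2\eta$. By Lemma 6.1(a), it suffices to treat $\theta\in\Theta\cap V$. From (6) we also have

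$$\Pi_{ii}\le\kappa_i^2/\eta^2 .\tag{9}$$

*Step 2: An antisymmetric matrix.* From now on $j,k\ge j_0$. The index $l$ runs over the same values and over $-\infty$, where $\Pi_{-\infty}=I-\Pi$. Put

$$\chi\equiv1\quad\text{if }\beta_3=0,\qquad\qquad\chi(x)=-1-2\operatorname{sgn}x\quad\text{if }\beta_3\ne0 .$$

For $b\in\mathbb R^n$, define

$$\Omega(b)=\sum_{j,l,k}\omega_{jlk}\,\Pi_j\operatorname{diag}(b^l)\,\Pi_k,\qquad\omega_{jlk}=\operatorname{sgn}(j-k)\,\chi\big(l-\max(j,k)\big).$$

Since $\omega_{jlk}=-\omega_{klj}$, this is an antisymmetric operator on $V$. It does not depend on $\theta$. Consider the linear map

$$Lb=\Pi(b\theta)+\Omega(b)\theta=\sum_{j,l,k}m_{jlk}\,\Pi_j(b^l\theta^k),\qquad m_{jlk}=1+\omega_{jlk}.$$

This way of splitting a product is modelled on the paraproducts of Bony (1981). We claim that

$$\mathbb E|Lb|^2\le C\eta^2\quad\text{if }\ b_i=\psi'(\varepsilon_i+c\theta_i)-1\ \text{ for some }c\in[0,1].\tag{10}$$

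By Lemma 6.1(b), the $b_i$ are independent with bounded variances, and $\mathbb Eb=c\beta_3\theta+\tilde b$ with $|\tilde b_i|\le C|\theta_i|^2$. Hence

$$\mathbb E|Lb|^2\le C\big(\|L\|_{\rm HS}^2+|L\tilde b|^2+\beta_3^2|L\theta|^2\big).\tag{11}$$

Suppose first that $\beta_3=0$. For the $i$-th standard basis vector $e_i$,

$$Le_i=\sum_j\Big(\theta_i^j+2\sum_{k<j}\theta_i^k\Big)\Pi_je_i .$$

By orthogonality, (6) and (7), $|Le_i|\le4\kappa_iS_i$. Thus $\|L\|_{\rm HS}\le8\eta$. By the Cauchy–Schwarz inequality and (8), $|L\tilde b|\le C\sum_i\kappa_i|\theta_i|^2S_i\le C\eta^2$. This proves (10) in this case.

Now let $\beta_3\ne0$, so that $\rho_i\le C\eta$. We have $|m_{jlk}|\le4$, and $m_{jlk}=0$ if $k>M:=\max(j,l)$. Put $D_k=\operatorname{diag}(\theta^k)$. The Cauchy–Schwarz inequality gives

$$\|\Pi_jL\Pi_l\|_{\rm HS}^2\le32\sum_{k\le M}2^{M-k}\|\Pi_jD_k\Pi_l\|_{\rm HS}^2 .$$

The right-hand side is symmetric in $j$ and $l$. Sum first over the smaller of these two indices, and use

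$$\|\Pi_MD_k\|_{\rm HS}^2=\sum_i(\Pi_M)_{ii}(\theta_i^k)^2\le\eta^24^{-M}|\theta^k|^2 .$$

The result is

$$\|L\|_{\rm HS}^2\le64\,\eta^2\sum_k4^{-k}|\theta^k|^2\sum_{M\ge k}2^{k-M}\le C\eta^2 .$$

Together with (8), this also gives $|L\tilde b|\le\|L\|_{\rm HS}|\tilde b|\le C\eta^2$.

It remains to bound $L\theta$. In its expansion, $m_{jlk}$ may be replaced by $(m_{jlk}+m_{jkl})/2$. If $j>\max(k,l)$, then $m_{jlk}=2$. If $j<\min(k,l)$, then $m_{jlk}=2+2\operatorname{sgn}(l-k)$. In both cases the symmetrized coefficient equals $2$, which is the reason for the choice of $\chi$. Only terms with $j$ between $k$ and $l$ have a different coefficient. Hence

$$L\theta=2\Pi(\theta\theta)+\sum_j\Pi_jF_j,\qquad|(F_j)_i|\le C\Big(\sum_{l\ge j}|\theta_i^l|\Big)\Big(\sum_{k\le j}|\theta_i^k|\Big).$$

By (7), $\sum_j|F_j|^2\le C\sum_i\rho_i^2S_i^2\le C\eta^2$. By (8), $|\theta\theta|\le C\eta$. So $|L\theta|\le C\eta$, and (10) follows from (11).

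*Step 3: The flow.* On $\mathbb R^n\times V$, for $0<t\le\pi/2$, consider

$$\dot y=-w,\qquad\dot w=\Pi\psi(y)+\cot t\;\Omega\big(\psi'(y)-1\big)\,w .\tag{12}$$

Without the last term, these are the dynamics used in Hamiltonian Monte Carlo (Duane et al., 1987), with momenta restricted to $V$. The vector field is continuously differentiable and does not depend on $\theta$. By antisymmetry of $\Omega$, it has divergence zero and conserves

$$-\sum_i\log h(y_i)+|w|^2/2 .$$

This function has compact sublevel sets by Lemma 6.1(a). For each starting time $\tau>0$, the flow maps $\Psi_t$, $\tau\le t\le\pi/2$, are therefore volume-preserving diffeomorphisms.

Let $p_t$ be the density of

$$(y,w)=(\theta\cos t+\varepsilon,\ \theta\sin t+\gamma),$$

where $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$ and $\gamma$ is an independent standard normal vector in $V$. Regard $\varepsilon$ and $\gamma$ as functions of $(t,y,w)$. Along (12), we have $\dot\varepsilon=-\gamma$ and $\dot\gamma=\dot w-\theta\cos t$. Antisymmetry gives $\langle\gamma,\Omega w\rangle=\sin t\,\langle\gamma,\Omega\theta\rangle$. With $b=\psi'(y)-1$, the derivative of $\log p_t$ along the flow is thus

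$$\begin{aligned}\mathcal D_t&=\langle\gamma,\psi(\varepsilon)\rangle-\langle\gamma,\dot w-\theta\cos t\rangle\\&=-\big\langle\gamma,\ \psi(y)-\psi(\varepsilon)-\theta\cos t+\cos t\;\Omega(b)\theta\big\rangle\\&=-\langle\gamma,\ \cos t\;Lb+\Pi\zeta\rangle,\end{aligned}$$

where $\zeta_i=\psi(y_i)-\psi(\varepsilon_i)-\theta_i\cos t\;\psi'(y_i)$.

Under $p_t$ the $\zeta_i$ are independent. Lemma 6.1(b), (6), (8) and (9) give

$$\mathbb E|\Pi\zeta|^2\le\sum_i(\mathbb E\zeta_i)^2+\sum_i\Pi_{ii}\,\mathbb E\zeta_i^2\le C\sum_i\Big(\beta_3^2+\kappa_i^2+\frac{\kappa_i^2}{\eta^2}\Big)|\theta_i|^4\le C\eta^2 .$$

Since $\gamma$ is independent of $(b,\zeta)$, this and (10) yield $\int|\mathcal D_t|\,p_t\le C\eta$. As the flow preserves volume,

$$\int|p_{\pi/2}\circ\Psi_{\pi/2}-p_\tau|\le\int_\tau^{\pi/2}\!\!\int\big(|\mathcal D_t|\,p_t\big)\circ\Psi_t\;dt\le C\eta .$$

So one bijection, which does not depend on $\theta$, carries $p_\tau$ to $p_{\pi/2}$ up to $C\eta$ in total variation. Its inverse carries $p_{\pi/2}$ back with the same error.

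As $\tau\to0$, $p_\tau$ tends to $p_0$ in total variation, uniformly on the bounded set $\Theta\cap V$. Finally, $p_0$ and $p_{\pi/2}$ differ from $P_\theta$ and $N(\theta,I)$, respectively, only by independent components whose laws do not depend on $\theta\in V$. $\square$

**Proof of Proposition 6.4.** There is nothing to prove for normal errors, so let $\nu\in\{\tfrac14,\tfrac12\}$.

*Step 1: Splitting the design.* We use the following theorem of Marcus, Spielman and Srivastava (2015, Cor. 1.5). If finitely many vectors in a finite-dimensional space satisfy $\sum_iu_i\otimes u_i=I$ and $\|u_i\|^2\le\delta$, they can be divided into two groups such that each of the two partial sums has norm at most $(2^{-1/2}+\delta^{1/2})^2$. For $\delta=1/40$ this number is below $3/4$, so each partial sum is at least $I/4$.

Let $v_i=(x_i,\sqrt{\pi_i}\,x_i)\in H\oplus H$. On the span of these vectors, put

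$$D=\sum_iv_i\otimes v_i+80\bar\kappa^2I .$$

Apply the theorem to the vectors $D^{-1/2}v_i$, together with sufficiently short vectors whose outer products sum to $80\bar\kappa^2D^{-1}$. We obtain a partition of $\{1,\dots,n\}$ into two parts, each part $S$ satisfying $\sum_{i\in S}v_i\otimes v_i+80\bar\kappa^2I\ge D/4$. In particular, for all $g\in H$,

$$\sum_{i\le n}\langle g,x_i\rangle^2\le4\sum_{i\in S}\langle g,x_i\rangle^2+C\|g\|^2,\tag{13}$$

$$\sum_{i\le n}\pi_i\langle g,x_i\rangle^2\le4\sum_{i\in S}\pi_i\langle g,x_i\rangle^2+C\|g\|^2 .\tag{14}$$

*Step 2: A preliminary estimator.* Let $S$ be one part and $S'$ the other. The errors on $S$ may have density $h$ or be standard normal. Define $X_Sg=(\langle g,x_i\rangle)_{i\in S}$, and define $X_{S'}$ in the same way.

The first constraint on a candidate $f'\in B$ is

$$\Big\|\sum_{i\in S}\pi_i\big(Y_i-\langle f',x_i\rangle\big)x_i\Big\|<R^2 .\tag{15}$$

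By Chebyshev's inequality, the true $f$ violates it with probability at most $CR^{-4}\sum_i\pi_i^2$. If both $f$ and $f'$ satisfy it, then $g=f-f'$ has $\sum_{i\in S}\pi_i\langle g,x_i\rangle^2\le2R^2\|g\|\le4R^2$. By (14),

$$\langle g,\Sigma g\rangle\le R_1^2,\qquad R_1:=C_1R,$$

for a suitable constant $C_1$. Put $G=R_1^2X_{S'}\Sigma^{-1}X_{S'}^*$. Then $X_{S'}g=G^{1/2}v$ for some $v$ with $|v|\le1$, and $G_{ii}=R_1^2\kappa_i^2$.

Let $\Pi_j$ be the spectral projections of $G$, and put $p_{ij}=(\Pi_j)_{ii}^{1/2}$. Only the finitely many pairs $(i,j)$ with $p_{ij}>0$ matter. By (13), every $g\in H$ satisfies

$$|(\Pi_jX_{S'}g)_i|\le p_{ij}|X_{S'}g|\le Cp_{ij}\big(|X_Sg|^2+\|g\|^2\big)^{1/2}.$$

The Riesz representation theorem on the graph of $X_S$ gives $\alpha_{ij}\in\mathbb R^S$ and $g_{ij}\in H$ such that

$$(\Pi_jX_{S'}g)_i=\langle\alpha_{ij},X_Sg\rangle+\langle g_{ij},g\rangle,\qquad|\alpha_{ij}|+\|g_{ij}\|\le Cp_{ij}.\tag{16}$$

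We estimate $\langle\alpha_{ij},X_Sf\rangle$ by a truncated sum, following the idea of Catoni (2012). Let $\phi(x)=\max(-1,\min(1,x))$, so that $e^{\pm\phi(x)}\le1\pm x+x^2$. Let $\bar v$ be a constant which bounds all $\mathbb EY_m^2$. For $\alpha\ne0$ and $t>0$, set

$$\hat U=\lambda^{-1}\sum_{m\in S}\phi(\lambda\alpha_mY_m),\qquad\lambda=\frac{t}{2\bar v|\alpha|^2}.$$

Then $\mathbb Ee^{\pm\lambda\hat U}\le\exp\big(\pm\lambda\langle\alpha,X_Sf\rangle+\lambda^2\bar v|\alpha|^2\big)$, and so

$$\mathbb P\big(|\hat U-\langle\alpha,X_Sf\rangle|\ge t\big)\le2\exp\big(-t^2/(4\bar v|\alpha|^2)\big).$$

For $\alpha=0$, take $\hat U=0$.

Let $\hat U_{ij}$ be this estimator for $\alpha=\alpha_{ij}$ and $t=t_{ij}:=C_22^{-j}R_1\kappa_i\sqrt{\ell_i}$. The remaining constraints on $f'$ are

$$|\hat U_{ij}-\langle\alpha_{ij},X_Sf'\rangle|<t_{ij}\quad\text{for all }(i,j).\tag{17}$$

Put $q_{ij}=4^jp_{ij}^2/(R_1\kappa_i)^2$. By (6), $\sum_jq_{ij}\le1$. If the constant $C_2$ is large enough, the true $f$ violates the constraint with index $(i,j)$ with probability at most

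$$2e^{-\ell_i/q_{ij}}\le2q_{ij}e^{-\ell_i}.$$

Here we used $\ell(1/q-1)\ge\log(1/q)$ for $\ell\ge1$ and $q\le1$. Thus $f$ violates (17) with probability at most $2\sum_ie^{-\ell_i}$.

Let $\hat f$ be the first element of a fixed dense sequence in $B$ which satisfies (15) and (17), or zero if there is none. The constraints are open, so such an element exists whenever $f$ satisfies them. In that case, by (16), the vector $\theta=X_{S'}(f-\hat f)$ satisfies

$$|\theta_i^j|\le2t_{ij}+Cp_{ij}\le2^{-j}\rho_i,\qquad\rho_i:=CR_1\kappa_i\sqrt{\ell_i}.$$

So $\theta$ belongs to the set $\Theta$ of Theorem 6.3. The corresponding $\eta$ is at most

$$CR\max_i\kappa_i\big(\ell_i^{1/4}+|\beta_3|\ell_i^{1/2}\big)\le CR\max_i\kappa_i\ell_i^{\,\nu}.$$

*Step 3: Exchanging the errors.* By Theorem 6.3 and Lemma 6.2, the errors on $S'$ can be replaced by normal errors at the asserted cost. Repeat the argument with the roles of the two parts exchanged. Afterwards all errors are normal. $\square$

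**Proof of Theorem 3.2.** For (a), apply Proposition 6.4 with $\bar\kappa=R=1$, $\pi_i=0$ and $\ell_i=\log(en/\kappa)$.

For (b), take $\pi_m=m^{-2/3}$, so that $\sum_m\pi_m^2\le4$. Write $M_m=\sum_{i\le m}x_i\otimes x_i$. Number the design points backwards as follows. When $m$ points remain, $M_m$ is already determined, and the number $m$ is given to a remaining point which minimizes $\langle x,(I+\pi_mM_m)^{-1}x\rangle$.

Since $\Sigma\ge I+\pi_mM_m$, and a minimum is at most an average,

$$\kappa_m^2\le\frac1m\operatorname{tr}\big(M_m(I+\pi_mM_m)^{-1}\big)\le\frac N{m\pi_m}+d_N^2\qquad\text{for every }N.$$

The last step uses that the eigenvalues of $M_m$, apart from the $N$ largest, sum to $\min_{\dim V\le N}\sum_{i\le m}\operatorname{dist}(x_i,V)^2\le m\,d_N^2$. Choosing $N=\lfloor m^{1/6}\rfloor$ gives

$$\kappa_m\le\delta_m:=\big(m^{-1/6}+d_{\lfloor m^{1/6}\rfloor}^2\big)^{1/2}.$$

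By (3), $\delta_m(\log m)^\nu\to0$.

We also have

$$\kappa_m\le\Lambda_n:=\max_i\big\langle x_i,(I+n^{-2/3}M_n)^{-1}x_i\big\rangle^{1/2}.$$

Suppose that $\|g\|^2+n^{-2/3}\sum_j\langle g,x_j\rangle^2\le1$, and that the $i$-th point has $n_i$ neighbours in the sense of (5). One of these neighbours satisfies $\langle g,x_j\rangle^2\le n^{2/3}/n_i$. Since $s$ is bounded above and below,

$$|\langle g,x_i\rangle|\le C\delta+C(n^{2/3}/n_i)^{1/2}.$$

Taking the supremum over $g$ and $i$ shows that (5) implies $\Lambda_n\to0$.

With $\ell_m=R+2\log(m+1)$, Proposition 6.4 now gives

$$\Delta\big(\mathcal E(\mathbf z_n),\mathcal N(\mathbf z_n)\big)\le C\Big(R\sup_m\big[\min(\delta_m,\Lambda_n)\,\ell_m^{\,\nu}\big]+R^{-4}+e^{-R}\Big).\tag{18}$$

For fixed $R$, the first term tends to zero as $n\to\infty$. Then let $R\to\infty$. $\square$

**Proof of Proposition 6.5.** Observing $Fg$ in standard white noise is an experiment which, up to exact equivalence, depends only on $F^*F$. Denote it by $\mathcal G(F^*F)$. These information operators add under products of experiments. Put $T=\mathbb E\,x_Z\otimes x_Z$ and $M_n=\sum_{i\le n}x_{Z_i}\otimes x_{Z_i}$. Then $\mathcal W_n$ is $\mathcal G(nT)$, and $\mathcal E_n$ is $\mathcal G(M_n)$ conditionally on the design.

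Let $Q_j$ be the spectral projection of $T$ for $[4^j,4^{j+1})$, and let $\epsilon_j=\sup_z\|Q_jx_z\|$. We have $Q_j=0$ for large $j$. Since $\{x_z\}$ is totally bounded, $\epsilon_j\to0$ as $j\to-\infty$. Define

$$c_k=\sum_{j\ge k}4^{k-j}\epsilon_j^2,\qquad q(g)=\sum_kc_k\|Q_kg\|^2 .$$

Then $c_k\to0$ as $k\to-\infty$. We claim that, for every $n$ and $\delta>0$,

$$\Delta(\mathcal E_n,\mathcal W_n)\le2\delta\quad\text{on }\{g:\|g\|\le2,\ q(g)\le\delta^2\}.\tag{19}$$

Replacing $g$ by $\sum_{j\ge j_1}Q_jg$ changes the laws in both experiments by at most $\sqrt n\,2^{j_1}$. Since $j_1$ is arbitrary, we may assume that $H$ is finite-dimensional and $T$ is invertible. Put

$$F=(nT)^{-1/2}\sum_jQ_j(M_n-nT)\Big(\tfrac12Q_j+\sum_{k<j}Q_k\Big).$$

Then $(nT)^{1/2}F+F^*(nT)^{1/2}=M_n-nT$. Consequently,

$$\big((nT)^{1/2}+F\big)^*\big((nT)^{1/2}+F\big)=M_n+F^*F .\tag{20}$$

Append an independent white noise to the regression data. Adding the signal $Fg$ to this noise changes the law by at most $\mathbb E\|Fg\|/2$. By (20), the resulting experiment is equivalent to observing the design together with $(nT)^{1/2}g+Fg$ in white noise. Removing $Fg$ again costs at most $\mathbb E\|Fg\|/2$. After that, the design is independent of the other data and can be dropped.

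Finally, write $g_j=(\frac12Q_j+\sum_{k<j}Q_k)g$. By independence of the design points,

$$\mathbb E\|Fg\|^2\le\sum_j4^{-j}\,\mathbb E\big[\|Q_jx_Z\|^2\langle x_Z,g_j\rangle^2\big]\le\sum_j4^{-j}\epsilon_j^2\sum_{k\le j}4^{k+1}\|Q_kg\|^2=4q(g).$$

This proves (19).

In both $\mathcal E_m$ and $\mathcal W_m$ there is an unbiased estimator of $Tf$ with mean squared error at most $C/m$, namely $m^{-1}\sum_iY_ix_{Z_i}$ and $\sum_j\sigma_jU_jv_j$. Choose $\hat f\in B$ such that $T\hat f$ is closest to this estimator, up to $1/m$. Then $\|T(\hat f-f)\|\to0$ in probability, uniformly on $B$. For $\|g\|\le2$ and every $k_0$,

$$q(g)\le4\sup_{k<k_0}c_k+C\,16^{-k_0}\|Tg\|^2 .$$

So $q(f-\hat f)\to0$ in probability, uniformly on $B$.

Both $\mathcal E_n$ and $\mathcal W_n$ are equivalent to products of the corresponding experiments of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. By (19) and Lemma 6.2, the two factors can be exchanged one after the other at a cost which tends to zero. $\square$

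**Proof of Lemma 6.6.** Project the vectors $x_z$ onto $V^\perp$. The supremum of the volumes of the parallelepipeds spanned by $N$ of the projections is finite. It is positive because $d_{m+N}>0$. Choose $z_1,\dots,z_N$ which attain at least half of this supremum.

Let $V_l$ be the span of $V$ and the vectors $x_{z_i}$ with $i\ne l$. Replacing $z_l$ by another point at most doubles the volume. Hence

$$\operatorname{dist}(x_{z_l},V_l)\ge\tfrac12\sup_z\operatorname{dist}(x_z,V_l)\ge\tfrac12d_{m+N}>\vartheta .$$

Let $g_l$ be the component of $x_{z_l}$ orthogonal to $V_l$, and take $f_l=\vartheta g_l/\|g_l\|^2$. $\square$

**Proof of Theorem 3.1.** *(a)* By (3), $A$ is compact. Divide $\{\varphi_z\}$ into finitely many relatively Borel sets of diameter at most $\delta$. Almost surely, only sets of positive probability receive design points, and each of these receives a positive limiting fraction of them. So (5) holds almost surely.

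The law of the design does not depend on $f$. Every Bayes risk in $\mathcal E_n$ is therefore the expectation of the corresponding Bayes risk in $\mathcal E(\mathbf z)$, and the same is true with normal errors. The right-hand side of (18) is a measurable function of the design, and $\Delta\le1$. By the randomization criterion and dominated convergence, $\mathcal E_n$ is asymptotically equivalent to its version with normal errors. Proposition 6.5 completes the proof of (a).

*(b) Normal errors.* If (3) fails, then $d_N>2\vartheta$ for all $N$ and some $\vartheta>0$. Repeated use of Lemma 6.6 gives points $z_k$ and elements $f_k\in B$ with $\langle f_k,x_{z_k}\rangle=\vartheta$ and $\langle f_k,x_{z_i}\rangle=0$ for $i<k$.

Let $P_{\mathcal Z}(\{z_k\})=2^{-k}$. Fix an integer $m$, and compare the parameters $0$ and $f_k$ at the sample size $n=2^{k-m}$. In $\mathcal E_n$, the total variation distance between the two laws is at most the probability of drawing a point with index at least $k$, which is at most $2^{1-m}$. In $\mathcal W_n$, it is at least $2\Phi(\vartheta2^{-m/2-1})-1$, where $\Phi$ is the standard normal distribution function. For large $m$ the second number exceeds the first, by an amount which does not depend on $k$. Hence $\limsup_n\Delta(\mathcal E_n,\mathcal W_n)>0$.

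*(b) Non-normal errors.* By Lemma 6.1(c),

$$K(u)=u^2/2+cu^q+o(u^q)$$

with $c\neq0$, where $q=3$ if $\beta_3\ne0$ and $q=4$ otherwise. In both cases $\nu(q-2)=1/2$. Since (3) fails, there is $c_0>0$ with $\limsup_Nd_N(\log N)^\nu>2c_0$.

We construct $P_{\mathcal Z}$ in stages. Start with an arbitrary point $z_0$ and with $n_0=1$. At stage $k\ge1$, let $V$ be the span of the vectors $x_z$ at all points chosen so far, and put $p_k=2^{-k}/n_{k-1}$. Choose $N_k>k$ so large that $\vartheta_k:=c_0(\log N_k)^{-\nu}\le1$, and such that $d_{\dim V+N_k}>2\vartheta_k$. Lemma 6.6 provides $N_k$ new points and $N_k$ elements $f_l$. Give each new point the mass $p_k/N_k$, and set

$$n_k=\Big\lceil\frac{2N_k\log N_k}{p_k\vartheta_k^2}\Big\rceil\ge n_{k-1}.$$

The mass left over after all stages is put on $z_0$.

Fix a stage $k$ and drop the index from $n_k,N_k,p_k,\vartheta_k$. Consider the problem of identifying $l$ under the uniform prior on $f_1,\dots,f_N$. The signals of these parameters vanish at all earlier points. The later points have total mass at most $2^{-k}/n$. Setting the signals to zero there changes all laws, in both experiments, by $o(1)$ as $k\to\infty$.

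After this modification, let $P_l$ be the law under $f_l$, let $P_0$ be the law under $0$, and put $\Gamma_l=dP_l/dP_0$. This ratio depends only on the observations at the $l$-th new point. So $\Gamma_i$ has mean one under $P_l$ for $i\ne l$. For every $M>1$, the optimal probability $p^*$ of a correct identification satisfies

$$P_1(\Gamma_1>MN)-\frac1M\ \le\ p^*\ \le\ P_1(\Gamma_1>N/M)+\frac1M .\tag{21}$$

These are standard threshold bounds from channel coding; compare Verdú and Han (1994). The lower bound follows for the maximum likelihood rule from Markov's inequality and a union bound. For the upper bound, every rule $\hat l$ satisfies

$$\frac1N\sum_lP_l(\hat l=l,\ \Gamma_l\le N/M)\le\frac1M\sum_lP_0(\hat l=l)=\frac1M .$$

Let $\bar m=np/N$ be the expected number of observations at each new point. Put $\sigma^2=\bar m\vartheta^2$, so that $\sigma^2=2\log N+o(1)$. We use (21) with $M=\sigma$.

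In the white noise experiment, $\log\Gamma_1\sim N(\sigma^2/2,\sigma^2)$ under $P_1$. Thus $p^*\to1/2$.

In the regression experiment, the number of observations at the first point is $m=\bar m+O_P(\sqrt{\bar m})$, and it is independent of the errors. Under $P_1$,

$$\log\Gamma_1=\sum_{i\le m}\int_0^\vartheta\psi(\varepsilon_i+u)\,du=mK(\vartheta)+\vartheta\sum_{i\le m}\psi(\varepsilon_i)+O_P(\sqrt{\bar m}\,\vartheta^2).$$

Indeed, the remainder is a sum of independent centered terms, each of variance $O(\vartheta^4)$ by Lemma 6.1(b). Moreover, $(m-\bar m)K(\vartheta)/\sigma=O_P(\vartheta)$, and

$$\frac{\bar mK(\vartheta)-\log N}{\sigma}=c\,\sigma\vartheta^{q-2}(1+o(1))+o(1)\ \longrightarrow\ \mu:=\sqrt2\,c\,c_0^{\,q-2}\ne0 .$$

By the central limit theorem, $(\log\Gamma_1-\log N)/\sigma$ converges in law to $N(\mu,1)$. Now (21) gives $p^*\to\Phi(\mu)$. Therefore

$$\liminf_{k\to\infty}\Delta(\mathcal E_{n_k},\mathcal W_{n_k})\ge\big|\Phi(\mu)-\tfrac12\big|>0 .\qquad\square$$
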